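# A PROJECTION METHOD FOR DISCONTINUOUS VARIATIONAL INEQUALITIES WITH A MINTY POINT, AND THE OPTIMAL DIMENSION-FREE RATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gibali proposed a subgradient extragradient method with a line search for continuous pseudo-monotone variational inequalities. We give a method without line search that uses one evaluation and one projection onto the feasible set per iteration. The mapping may be set-valued and discontinuous; it need only be bounded on bounded sets and have one Minty point. The iterates converge to a solution of the convexified problem, which is the original problem when the mapping is upper semicontinuous with closed convex values.

We also determine the optimal dimension-free rate. Suppose that a Minty point lies within distance $R$ of the starting point and that the mapping has a concave modulus $\omega$, possibly with $\omega(0)>0$. In sufficiently high dimension, the best worst-case Goldstein-type residual of radius $0\le\delta\le R/80$ after $N$ evaluations is
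$$\omega\big(R/\sqrt N\big)\,\min\{1,\;R/(\delta\sqrt N)\},$$
up to absolute constants. Our method attains this order with tuned parameters, and randomization cannot improve it.

**KEYWORDS:** Subgradient extragradient method; Variational inequality; Minty point; Discontinuous mapping; Oracle complexity

**AMS Subject Classification:** 65K15, 90C33, 90C60.

## 1. INTRODUCTION

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $\mathcal F$ assign a non-empty set $\mathcal F(x)\subseteq\mathbb R^n$ to each $x\in C$. The Variational Inequality Problem (VIP) asks for $x^*\in C$ and $f^*\in\mathcal F(x^*)$ with
$$\langle f^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Its solution set is denoted by $\mathrm{SOL}(C,\mathcal F)$. A point $z\in C$ is a *Minty point* if
$$\langle f,y-z\rangle\ge0\quad\text{for all }y\in C,\ f\in\mathcal F(y).\tag{1.2}$$

The subgradient extragradient method of Censor, Gibali and Reich [6] uses a half-space in place of $C$ in the second of Korpelevich's two projections. Gibali [10] combined it with an Armijo-type search. His Theorem 3.11 asserts that both generated sequences converge to one solution. It assumes that $\mathcal F$ is single-valued and continuous, that a solution exists, and that every solution is a Minty point. The last assumption is the form of pseudo-monotonicity used there.

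That statement needs a correction, because the search controls only $\langle x-y,\mathcal F(x)-\mathcal F(y)\rangle$. For $C=\mathbb R^2$ and $\mathcal F(x)=(-x_2,x_1)$ every step size is accepted, and the step size $2$ gives $\|x^{k+1}\|=\sqrt{13}\,\|x^k\|$. A test on $\|\mathcal F(x)-\mathcal F(y)\|$ excludes this example. We do not use that theorem below.

The closest results known to us are the following.

- Ye and He [20] obtain convergence of the whole sequence from a single Minty point. Burachik and Díaz Millán [4] do so for set-valued mappings that are both inner and outer semicontinuous. These methods use continuity, line searches and a growing collection of half-spaces.
- Konnov's combined relaxation methods [14] treat upper semicontinuous mappings through an inner loop. The whole sequence converges when all solutions are Minty points.
- Under the assumptions of [10], Dang and Lan [9] prove the residual rate $O(N^{-\nu/2})$ for $\nu$-Hölder mappings.
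- Among recent methods without line search, [18] concerns monotone locally Lipschitz mappings, and [7] bounds gap functions of monotone problems.
- With noisy evaluations, almost sure convergence is known under Lipschitz or Hölder continuity, using two step sizes in the unconstrained case [12] or growing samples [13].

We remove continuity and determine what its removal costs. For mappings that are bounded on bounded sets and have one Minty point, Theorem 3.8 proves that a self-adaptive method converges to a solution of the convexified VIP, and bounds its residuals. Theorem 3.9 allows unbiased noise under a second moment condition.

Theorems 3.10 and 4.2 give matching upper and lower bounds for every concave modulus and every radius $0\le\delta\le R/80$. The upper bound uses tuned parameters, and the lower bound needs high dimension. For mappings bounded by $M$, with $\delta>0$ and $\varepsilon/M$ small, a residual $\varepsilon$ then costs $\Theta(M^2R^2\delta^{-2}\varepsilon^{-2})$ evaluations. The lower bound already holds for problems satisfying all the assumptions of [10].

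Section 2 introduces the residual, Section 3 states and analyzes the method, and Section 4 constructs the worst-case examples.

## 2. PRELIMINARIES

We write $B(x,\delta)$ for the closed ball, $N_C$ for the normal cone and $P_C$ for the metric projection. The projection is non-expansive and satisfies
$$\langle x-P_C(x),q-P_C(x)\rangle\le0\quad\text{for all }q\in C.\tag{2.1}$$

**Definition 2.1.** A *modulus* is a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. The mapping $\mathcal F$ *has modulus $\omega$* on a set if $\|f-f'\|\le\omega(\|y-y'\|)$ for all $y,y'$ in that set, $f\in\mathcal F(y)$ and $f'\in\mathcal F(y')$.

We allow $\omega(0)>0$, so every bounded mapping has a constant modulus. Concavity and monotonicity give, for $t>0$ and $s\ge0$,
$$\omega(t)\min\{1,s/t\}\le\omega(s)\le\omega(t)\max\{1,s/t\}.\tag{2.2}$$

**Definition 2.2.** The *convexification* of $\mathcal F$ is
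$$\overline{\mathcal F}(x):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\mathcal F(C\cap B(x,\delta)).$$

If $\mathcal F$ is upper semicontinuous with closed convex values, then $\overline{\mathcal F}=\mathcal F$. This covers all continuous single-valued mappings.

**Lemma 2.3.** *Let $\mathcal F$ be bounded on bounded sets and let $x\in C\setminus\mathrm{SOL}(C,\overline{\mathcal F})$. Then there are $q\in C$ and $c,\delta>0$ such that $\langle f,y-q\rangle\ge c$ for all $y\in C\cap B(x,\delta)$ and $f\in\mathcal F(y)$.*

*Proof.* The sets $K_\delta=\overline{\operatorname{conv}}\,\mathcal F(C\cap B(x,\delta))$ are compact and nested, and their intersection misses the closed convex cone $-N_C(x)$. Hence one of them misses it. Strict separation gives a vector $d$ with $\min_{f\in K_\delta}\langle f,d\rangle>0$ and with $-d$ in the polar of $N_C(x)$.

This polar is the closure of the cone generated by $C-x$. After a small perturbation and a rescaling we may therefore take $d=x-q$ with $q\in C$. Since $K_\delta$ is bounded, the claim follows by decreasing $\delta$. □

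**Definition 2.4.** For $x\in C$ and $\delta\ge0$, the *residual* $r_\delta(x)$ is the infimum of all $\varepsilon\ge0$ with the following property. There are finitely many $y_i\in C\cap B(x,\delta)$, $f_i\in\mathcal F(y_i)$ and weights $\mu_i\ge0$ with sum $1$ such that
$$\sum_i\mu_i\langle f_i,y_i-q\rangle\le\varepsilon\,(\delta+\|x-q\|)\quad\text{for all }q\in C.\tag{2.3}$$

This is a localized accuracy certificate in the sense of [17]. It is non-increasing in $\delta$. For single-valued $\mathcal F$, $r_0(x)$ is the usual residual $\operatorname{dist}(0,\mathcal F(x)+N_C(x))$. For $C=\mathbb R^n$, letting $\|q\|\to\infty$ gives
$$r_\delta(x)\ge\operatorname{dist}\big(0,\operatorname{conv}\mathcal F(B(x,\delta))\big),\tag{2.4}$$
and the right-hand side is Goldstein's stationarity measure [11].

If $\mathcal F$ is bounded on bounded sets, $x_k\to x$, $\delta_k\to0$ and $r_{\delta_k}(x_k)\to0$, then $x\in\mathrm{SOL}(C,\overline{\mathcal F})$ by Lemma 2.3. A positive radius is needed for discontinuous mappings: the sign function on $\mathbb R$ has $r_0(x)=1$ for all $x\neq0$. Throughout, $\min\{1,t/\delta\}$ means $1$ when $\delta=0$.

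## 3. THE ALGORITHM

The method keeps auxiliary points $u_j$. The point $u_j$ follows the iterates only when they are more than $\rho_j$ away, and it pulls them back when it moves.

**Algorithm 3.1. The damped subgradient extragradient algorithm**

**Step 0:** Choose $x^1\in C$ and any $\rho,M>0$. For $j\ge1$ put
$$w_j=\frac1{j(j+1)},\qquad\rho_j=2^{-j-2}\rho,\qquad u_j^1=x^1.$$
Put $y^0=x^1$, obtain $g^0$ from (3.2), and set $k=1$.

**Step 1:** Compute
$$G_k=1+\sum_{i=1}^{k-1}\frac{\|g^i-g^{i-1}\|^2}{4M^2},\qquad\alpha_k=\frac{\rho}{2M\sqrt{G_k}\,(1+\ln G_k)},\tag{3.1}$$
and $y^k=P_C(x^k-\alpha_kg^{k-1})$.

**Step 2:** Take any $f^k\in\mathcal F(y^k)$ and put
$$g^k=\lambda_kf^k,\qquad\lambda_k=M/\max\{M,\|f^k\|\}.\tag{3.2}$$
With $a^k=x^k-\alpha_kg^{k-1}-y^k$ and $T_k=\{v\mid\langle a^k,v-y^k\rangle\le0\}$, compute
$$p^k=P_{T_k}(x^k-\alpha_kg^k).$$

**Step 3:** Call $j$ *active* if $j\le1+\log_2k$. Put
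$$e_j^k=\tfrac12\big(P_{B(p^k,\rho_j)}(u_j^k)-u_j^k\big)$$
for active $j$, and $e_j^k=0$ otherwise. Update
$$u_j^{k+1}=u_j^k+e_j^k,\qquad s^k=\sum_jw_je_j^k,\qquad x^{k+1}=p^k-s^k.$$
Increase $k$ by one and go to Step 1.

**Remark 3.2.** All projections except $P_C$ have closed formulas, and $O(\log k)$ vectors are stored.

Steps 1 and 2 are the subgradient form of Popov's method [19], due to Malitsky and Semenov [16], with an AdaGrad-type step size as in [2, 7]. The points $u_j$ are relaxed versions of the play operators of hysteresis theory [15]. Linear coupling to an auxiliary point has been used to damp saddle flows [21].

The finite-length argument below adapts the classical one for sequences that are Fejér monotone with respect to a set with interior points [3, Chapter 5]. Averaging over a block of nearby iterates to obtain Goldstein stationarity appears in [8].

We impose two conditions.

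**Condition 3.3.** $\mathcal F$ is bounded on bounded subsets of $C$.

**Condition 3.4.** There is a Minty point $z$.

### 3.1. Convergence of the damped subgradient extragradient algorithm

Define
$$V_k(q)=\|x^k-q\|^2+\sum_jw_j\|u_j^k-q\|^2,$$
$$D_k=\|x^k-y^k\|^2+\|p^k-y^k\|^2+\sum_jw_j\big(\|e_j^k\|^2+\rho_j\|e_j^k\|\big).$$
Since $\sum_jw_j=1$, we have $\|s^k\|^2\le\sum_jw_j\|e_j^k\|^2$. Also $y^0=x^1$ and
$$y^{k+1}-y^k=(y^{k+1}-x^{k+1})-s^k+(p^k-y^k).$$
It follows that
$$\sum_{k=1}^K\|y^k-y^{k-1}\|^2\le3\sum_{k=1}^KD_k.\tag{3.3}$$
For active $j$, Step 3 gives
$$\|p^k-u_j^{k+1}\|\le\|p^k-u_j^k\|\le\rho_j+2\|e_j^k\|.\tag{3.4}$$

The next three lemmas do not use (3.1) or (3.2). They apply to arbitrary step sizes $\alpha_k>0$ and vectors $g^k$.

**Lemma 3.5.** *For every $q\in C$ and $k\ge1$,*
$$V_{k+1}(q)+\tfrac12D_k+2\alpha_k\langle g^k,y^k-q\rangle\le V_k(q)+2\alpha_k^2\|g^k-g^{k-1}\|^2.\tag{3.5}$$

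*Proof.* We omit the index $k$ and write $h=g^{k-1}$. By (2.1), $C\subseteq T_k$. Applying (2.1) to $T_k$ gives
$$\|p-q\|^2\le\|x-q\|^2-\|x-p\|^2-2\alpha\langle g,p-q\rangle.$$
Since $p\in T_k$,
$$\|x-p\|^2\ge\|x-y\|^2+\|p-y\|^2-2\alpha\langle h,p-y\rangle.$$
Together with $2\alpha\langle h-g,p-y\rangle\le2\alpha^2\|g-h\|^2+\frac12\|p-y\|^2$, these yield
$$\|p-q\|^2\le\|x-q\|^2-\|x-y\|^2-\tfrac12\|p-y\|^2-2\alpha\langle g,y-q\rangle+2\alpha^2\|g-h\|^2.\tag{3.6}$$

If $e_j\ne0$, then $p-u_j$ has the direction of $e_j$ and length $\rho_j+2\|e_j\|$. Hence, for every $j$,
$$\|u_j^{k+1}-q\|^2=\|u_j-q\|^2+2\langle e_j,p-q\rangle-2\rho_j\|e_j\|-3\|e_j\|^2.\tag{3.7}$$
Moreover,
$$\|x^{k+1}-q\|^2=\|p-q\|^2-2\langle s,p-q\rangle+\|s\|^2.\tag{3.8}$$
Multiply (3.7) by $w_j$, sum over $j$, and add (3.6) and (3.8). The inner products with $p-q$ cancel, and $\|s\|^2\le\sum_jw_j\|e_j\|^2$ gives (3.5). □

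**Lemma 3.6.** *If $\sum_kD_k<\infty$, then $\{x^k\}$ and $\{y^k\}$ converge to the same point of $C$.*

*Proof.* For each $j$ we have $\sum_k\|e_j^k\|<\infty$, so $u_j^k$ has a limit $u_j^\infty$. By (3.4),
$$\limsup_k\|p^k-u_j^\infty\|\le\rho_j.$$
Since $\rho_j\to0$, the sequence $\{p^k\}$ is Cauchy. Finally, $p^k-y^k\to0$, $x^k-y^k\to0$ and $y^k\in C$. □

The same quantities $D_k$ control the residual at every radius.

**Lemma 3.7.** *Let $N$ be a power of $2$, $I=\{N,\dots,2N-1\}$ and $\alpha,\tau>0$. Suppose that $\sum_{k\in I}D_k\le N\tau^2$. Suppose also that, for $k\in I$, $g^k=\lambda_kf^k$ with $f^k\in\mathcal F(y^k)$ and $\alpha_k\lambda_k\ge\alpha$. Then:*

*(i) $\min_{k\in I}r_0(y^k)\le\sqrt2\,\tau/\alpha$.*

*(ii) If $j\le1+\log_2N$ and $\tau^2\le w_j\rho_j^2\le N\tau^2$, then*
$$\min_{k\in I}r_{8\rho_j}(y^k)\le\frac{44\,\tau^2}{\alpha\,w_j\rho_j}.$$

*Proof.* The vector $x^k-\alpha_kg^k-p^k$ is a non-negative multiple of $a^k\in N_C(y^k)$. Therefore
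$$\alpha_k\lambda_k\langle f^k,y^k-q\rangle\le\langle x^k-p^k,y^k-q\rangle\quad\text{for all }q\in C.\tag{3.9}$$
Some $k\in I$ has $D_k\le\tau^2$, and then $\|x^k-p^k\|\le\sqrt2\,\tau$. This proves (i).

For (ii), write $\eta=\rho_j$ and let $\ell$ be the largest power of $2$ not exceeding $w_j\eta^2/\tau^2$. Split $I$ into consecutive blocks of length $\ell$. The block $\{a,\dots,b\}$ with the least sum of the $D_k$ satisfies
$$\sum_{k=a}^bD_k\le\ell\tau^2\le w_j\eta^2\le\eta^2.\tag{3.10}$$
The set of active indices is constant on $I$ and contains $j$. Sums over $i$ below run over active indices.

Put $o=u_j^a$. By (3.10), $\sum_{k=a}^b\|e_j^k\|\le\eta$. Hence (3.4) and (3.10) give, for $a\le k\le b$,
$$\|p^k-o\|\le3\eta,\quad\|y^k-o\|\le4\eta,\quad\|x^a-o\|\le5\eta,\quad\|x^{b+1}-o\|\le4\eta.\tag{3.11}$$
In particular, $y^k\in B(y^a,8\eta)$.

For active $i>j$, both $u_i^k$ and $u_i^{k+1}$ lie within $4\eta+2\|e_i^k\|$ of $o$. Minkowski's inequality and (3.10) give
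$$\Big(\sum_{i>j}w_i\|u_i^k-o\|^2\Big)^{1/2}\le6\eta\quad\text{for }k=a\text{ and }k=b+1.\tag{3.12}$$
For $i\le j$ we have $\rho_i\ge\eta$, so
$$\sum_{k=a}^b\sum_{i\le j}w_i\|e_i^k\|\le\eta.\tag{3.13}$$

Fix $q\in C$ and put $d=\|o-q\|$. Twice the right-hand side of (3.9) equals
$$\|x^k-q\|^2-\|p^k-q\|^2-\|x^k-y^k\|^2+\|p^k-y^k\|^2.$$
Substitute (3.8), and use (3.7) for the indices $i>j$. This gives
$$\begin{aligned}2\alpha_k\lambda_k\langle f^k,y^k-q\rangle\le{}&\|x^k-q\|^2-\|x^{k+1}-q\|^2\\&+\sum_{i>j}w_i\big(\|u_i^k-q\|^2-\|u_i^{k+1}-q\|^2\big)\\&+D_k+2(3\eta+d)\sum_{i\le j}w_i\|e_i^k\|.\end{aligned}$$
Sum over the block, and apply to the telescoped terms the inequality
$$\|v-q\|^2-\|v'-q\|^2\le\|v-o\|^2+2d\,\|v-v'\|.$$
By (3.10)–(3.13), the three lines contribute at most $25\eta^2+18\eta d$, $36\eta^2+24\eta d$ and $7\eta^2+2\eta d$, respectively. Since $d\le4\eta+\|y^a-q\|$,
$$2\sum_{k=a}^b\alpha_k\lambda_k\langle f^k,y^k-q\rangle\le68\eta^2+44\eta d\le44\eta\,\big(8\eta+\|y^a-q\|\big).$$
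Dividing by $2\sum_{k=a}^b\alpha_k\lambda_k\ge2\ell\alpha\ge\alpha w_j\eta^2/\tau^2$ gives (2.3) at $y^a$ with the stated constant. □

The indices selected in this proof can be read off from the computed numbers $D_k$.

**Theorem 3.8.** *Assume Conditions 3.3 and 3.4, and let $\{x^k\}$ and $\{y^k\}$ be generated by Algorithm 3.1.*

*(i) Both sequences converge to one point of $\mathrm{SOL}(C,\overline{\mathcal F})$. If $\mathcal F$ is upper semicontinuous with closed convex values, this point solves (1.1).*

*(ii) Put $R=\max\{\rho,\|x^1-z\|\}$. Let $\omega$ be a modulus of $\mathcal F$ on $C\cap B(z,6R)$, and let $\kappa\ge1$ be such that $\mathcal F$ is bounded by $\kappa M$ on that set. For every power $N$ of $2$ and every $\delta\in[0,\rho]$, with $t=R/\sqrt N$ and $L=\log_2(4N)$,*
$$\min_{N\le k<2N}r_\delta(y^k)\le70000\,\frac{\kappa R}{\rho}\,L^3\Big(\omega(t)+\frac M{\sqrt N}\Big)\min\Big\{1,\frac t\delta\Big\}.$$

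*Proof.* Let $\varphi(G)=G^{-1}(1+\ln G)^{-2}$. This function decreases on $[1,\infty)$, and $0\le G_{k+1}-G_k\le1$. Hence
$$\sum_k\alpha_k^2\|g^k-g^{k-1}\|^2=\rho^2\sum_k(G_{k+1}-G_k)\varphi(G_k)\le\rho^2\Big(\varphi(1)+\int_1^\infty\varphi\Big)=2\rho^2.\tag{3.14}$$
Sum (3.5) with $q=z$, using (1.2) and $V_1(z)\le2R^2$. We obtain
$$V_k(z)\le6R^2,\qquad\sum_kD_k\le12R^2.\tag{3.15}$$
Thus $\|y^k-z\|\le(\sqrt6+\sqrt{12})R\le6R$, and so $\lambda_k\ge1/\kappa$.

(i) By Lemma 3.6, both sequences converge to some $\hat x\in C$. Suppose that $\hat x\notin\mathrm{SOL}(C,\overline{\mathcal F})$. Lemma 2.3 gives $q\in C$ and $c>0$ with $\langle g^k,y^k-q\rangle\ge c/\kappa$ for all large $k$. Since $G_k\le k$, we have $\sum_k\alpha_k=\infty$. Now (3.5) and (3.14) force $V_k(q)\to-\infty$, which is impossible.

(ii) The vector $g^k$ is the projection of $f^k$ onto $B(0,M)$, so $\|g^k-g^{k-1}\|\le\omega(\|y^k-y^{k-1}\|)$. By (2.2) and (3.3),
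$$\sum_{k=1}^{2N-1}\|g^k-g^{k-1}\|^2\le\omega(t)^2\Big(2N+\frac3{t^2}\sum_{k=1}^{2N-1}D_k\Big).\tag{3.16}$$
By (3.15), this is at most $38N\omega(t)^2$. For $k<2N$ it follows that $\sqrt{G_k}\le1+4\sqrt N\omega(t)/M$. Also $1+\ln G_k\le L$, because $G_k\le k$. Hence Lemma 3.7 applies with $\tau^2=12t^2$ and with $\alpha$ defined by
$$\frac t\alpha=8L\,\frac{\kappa R}\rho\Big(\omega(t)+\frac M{\sqrt N}\Big).$$

If $\delta<56Lt$, part (i) of that lemma bounds the residual by
$$5t/\alpha\le280L\,(t/\alpha)\min\{1,t/\delta\}.$$

If $\delta\ge56Lt$, take the least $j$ with $8\rho_j\le\delta$. Since $\delta\le\rho=8\rho_1$, we have $\rho_j>\delta/16\ge3.5Lt$. In particular $\rho_j>\rho/\sqrt N$, so $j\le\log_2N$ and $w_j\ge L^{-2}$. Thus $12t^2\le w_j\rho_j^2\le R^2$, and part (ii) of the lemma gives the bound $8448L^2(t/\alpha)(t/\delta)$.

In both cases the claim follows. □

Convergence persists when each evaluation is replaced by a single noisy sample.

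**Theorem 3.9.** *Assume Conditions 3.3 and 3.4. Replace (3.1) by deterministic step sizes $\alpha_k>0$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Replace (3.2) by random vectors satisfying*
$$f^k:=\mathbb E[g^k\mid\mathcal H_k]\in\mathcal F(y^k),\qquad\mathbb E[\|g^k\|^2\mid\mathcal H_k]\le M^2(1+\|y^k\|^2),$$
*where $\mathcal H_k=\sigma(g^0,\dots,g^{k-1})$. Then, almost surely, $\{x^k\}$ and $\{y^k\}$ converge to one point of $\mathrm{SOL}(C,\overline{\mathcal F})$.*

*Proof.* By induction, all iterates and samples are square integrable. Put
$$b_k=1+\mathbb EV_k(z)+4\alpha_k^2\,\mathbb E\|g^{k-1}\|^2.$$
Since $\|y^k-z\|\le\|x^k-z\|+\alpha_k\|g^{k-1}\|$, there is a constant $A$ with $\mathbb E\|g^k\|^2\le Ab_k$. The point $y^k$ is $\mathcal H_k$-measurable, so $\mathbb E\langle g^k,y^k-z\rangle\ge0$. Taking expectations in (3.5) gives
$$b_{k+1}+\tfrac12\mathbb ED_k\le\big(1+4A(\alpha_k^2+\alpha_{k+1}^2)\big)b_k.$$
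Thus $b_k$ and $\mathbb E\|g^k\|^2$ are bounded. The series $\sum D_k$ and $\sum\alpha_k^2\|g^k-g^{k-1}\|^2$ have finite expectations, so they converge almost surely. By Lemma 3.6, the two sequences almost surely have a common limit.

Put $\xi^k=g^k-f^k$. The terms of $\sum\alpha_k\xi^k$ and $\sum\alpha_k\langle\xi^k,y^k\rangle$ are martingale differences. Their conditional variances are almost surely summable, because $\{y^k\}$ is almost surely bounded. Both series therefore converge almost surely.

Hence, outside one null set, $\sum\alpha_k\langle\xi^k,y^k-q\rangle$ converges for every $q$. If the limit were not a solution, Lemma 2.3 and (3.5) would again give $V_k(q)\to-\infty$ for some $q\in C$. □

With tuned parameters, the extra factors in Theorem 3.8(ii) disappear.

**Theorem 3.10.** *Let $\mathcal F$ have modulus $\omega$ on $C$ and a Minty point $z$ with $\|x^1-z\|\le R$, where $R>0$. Let $N$ be a power of $2$, $t=R/\sqrt N$ and $0\le\delta\le R$. Run Algorithm 3.1 with*
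$$g^k=f^k,\qquad\alpha_k=\frac t{5\omega(t)},\qquad\rho=\delta,$$
*taking any $\rho>0$ if $\delta=0$. Then, after $2N$ evaluations and fewer than $2N$ projections onto $C$,*
$$\min_{N\le k<2N}r_\delta(y^k)\le32000\,\omega(t)\min\{1,t/\delta\}.$$

*Proof.* Put $S=\sum_{k=1}^{2N-1}D_k$. Inequality (3.16) still holds, so summing (3.5) with $q=z$ gives
$$\tfrac12S\le2R^2+\tfrac2{25}(2R^2+3S).$$
Hence $S\le9R^2$, and Lemma 3.7 applies with $\tau=3t$.

If $\delta<34t$, part (i) gives the bound $22\,\omega(t)$, which suffices. If $\delta\ge34t$, then $w_1\rho_1^2=\delta^2/128$ lies between $\tau^2$ and $N\tau^2$. Part (ii) with $j=1$ gives the bound $31680\,\omega(t)\,t/\delta$. □

## 4. WORST-CASE EXAMPLES

We now show that Theorem 3.10 is sharp. Hiding a chain of coordinates by a rotation is a standard technique; see [5] and the references there. The example below nests one chain inside another.

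Write $[v]=\min\{1,\max\{0,v\}\}$ for $v\in\mathbb R$. For $c\in\mathbb R^d$, $d\ge0$, put $\sigma_0=0$ and $\sigma_i=\max_{l\le i}[c_l]$, and define
$$\pi^\circ(c)=(\sigma_i-\sigma_{i-1})_{i=1}^d,\qquad\pi(c)=(\pi^\circ(c),\,1-\sigma_d).$$
The vector $\pi(c)$ lies in the unit simplex. Both maps are continuous and piecewise affine. On each piece, every row and column of the Jacobian has at most two non-zero entries, equal to $\pm1$. Both maps are therefore $2$-Lipschitz.

For $v\in[0,1]^J$ define
$$\phi_b(v)=\max\{0,\,1-\|(v_1,\dots,v_{b-1})\|\},\qquad\gamma_b(v)=v_b\,\phi_b(v).$$
We claim that
$$\|\gamma(v)\|\le\sqrt2,\qquad\|\gamma(v)-\gamma(v')\|\le3\|v-v'\|,\qquad\|\gamma(v)\|^2\ge\tfrac16\ \text{ if }\|v\|\ge1.\tag{4.1}$$
The first bound holds because the sum of $v_b^2$ over the indices with $\phi_b(v)>0$ is at most $2$.

For the second, if $\phi_b(v)\ge\phi_b(v')$, write
$$\gamma_b(v)-\gamma_b(v')=(v_b-v_b')\phi_b(v')+v_b\big(\phi_b(v)-\phi_b(v')\big),$$
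and otherwise exchange the roles of $v$ and $v'$. The first terms form a vector of norm at most $\|v-v'\|$. Each $\phi_b$ is $1$-Lipschitz, so the second terms form a vector of norm at most $\sqrt{2+2}\,\|v-v'\|$.

For the third, $\|\gamma(v)\|^2$ is an upper Riemann sum of $\max\{0,1-\sqrt s\}^2$ on $[0,\|v\|^2]$, and $\int_0^1(1-\sqrt s)^2ds=1/6$.

**Example 4.1.** Split $c\in\mathbb R^K$, $K=Jm$, into $J$ consecutive blocks $(\hat c^{\,b},\bar c_b)\in\mathbb R^{m-1}\times\mathbb R$. Put $v_b(c)=[\bar c_b/\sqrt m]$ and
$$H(c)=\big(\gamma_b(v(c))\,\pi(\hat c^{\,b})\big)_{b=1}^J+\pi^\circ(c).$$
Let $\theta\in\mathbb R^K$ have every block equal to $(1,\dots,1,\sqrt m)$. With vector inequalities read coordinatewise, $H$ has three properties.

(a) $H\ge0$, and $H_i(c)>0$ implies $c_i>0$. Moreover, $H(c)=0$ exactly when $c\le0$. These facts follow directly from the definitions.

(b) $\|H(c)-H(c')\|\le7\min\{1,\|c-c'\|\}$. Indeed, the two summands are $5$- and $2$-Lipschitz, and $\|H\|\le\sqrt2+1$.

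(c) On the set where $c_l\ge\theta_l$ for all $l\ge i$, the vector $H(c)$ depends only on $c_1,\dots,c_{i-1}$ and vanishes after coordinate $i$. Indeed, the block containing $i$ has $v_b=1$, so all later entries of $\gamma$ vanish. In addition, every running maximum that includes $[c_i]$ equals $1$.

**Theorem 4.2.** *Let $\omega$ be a modulus, $R>0$, $N\ge1$ an integer, $t=R/\sqrt N$ and $0\le\delta\le R/80$. Let $n\ge257N^3$ and $C=B(0,2R)\subset\mathbb R^n$. Consider any method, possibly randomized, that evaluates the mapping at fewer than $N$ points of $C$ and returns $\hat x\in C$.*

*Then there is a continuous single-valued $\mathcal F:\mathbb R^n\to\mathbb R^n$ with modulus $\omega$ such that the VIP has a solution in $B(0,R)$, every solution is a Minty point, and*
$$r_\delta(\hat x)\ge\frac1{50000}\,\omega(t)\min\{1,t/\delta\}$$
*with probability at least $1/2$.*

*For deterministic methods, the same conclusion holds with $C=\mathbb R^n$ and $n\ge3N$, even when $r_\delta$ is replaced by Goldstein's measure in (2.4).*

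*Proof.* Take $m=\max\{1,\lceil6400\,\delta^2/t^2\rceil\}$ and $J=\lceil N/m\rceil$. Then $m\le N\le K\le2N$ and
$$80\,\delta/t\le\sqrt m\le81\max\{1,\delta/t\}.\tag{4.2}$$
Put $s=t/4$ and $\beta=\omega(s)/7\ge\omega(t)/28$. For an $n\times K$ matrix $U$ with orthonormal columns $U_1,\dots,U_K$, define
$$c(x)=2\theta+U^{\mathsf T}x/s,\qquad\mathcal F(x)=\beta\,UH(c(x)),\qquad z=-2sU\theta.$$

*The problem is admissible.* By (b) and (2.2), $\mathcal F$ is continuous and has modulus $\omega$. Also $c(z)=0$ and $\|z\|^2\le8s^2K\le R^2$.

If $\mathcal F(x)=0$, then $c(x)\le0$, and (a) gives
$$\langle\mathcal F(y),y-x\rangle=\beta s\,\langle H(c(y)),c(y)-c(x)\rangle\ge0.$$
Thus every zero of $\mathcal F$ in $C$, including $z$, is a Minty point. Any other solution would satisfy $\|x\|=2R$ and $\mathcal F(x)=-\lambda x$ with $\lambda>0$. This would give $\langle\mathcal F(x),x-z\rangle<0$, a contradiction.

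*The residual is large whenever $c_K(x)\ge\theta_K$.* For such an $x\in C$, put $\bar\gamma=\gamma(v(c(x)))$. By (4.1), $\|\bar\gamma\|\ge1/\sqrt6$. Let $d\in\mathbb R^K$ be the unit vector whose entries in block $b$ all equal $\bar\gamma_b/(\sqrt m\,\|\bar\gamma\|)$.

The entries of $\pi$ sum to $1$, and $\pi^\circ\ge0$. Hence, for $y\in B(x,\delta)$, (4.1) and (4.2) give
$$\langle\mathcal F(y),Ud\rangle\ge\frac{\beta\,\langle\gamma(v(c(y))),\bar\gamma\rangle}{\sqrt m\,\|\bar\gamma\|}\ge\frac\beta{\sqrt m}\Big(\frac1{\sqrt6}-\frac{3\delta}{s\sqrt m}\Big)\ge\frac\beta{4\sqrt m}.\tag{4.3}$$
Take $q=z-R\,Ud\in C$. By (1.2) and (4.3), $\langle\mathcal F(y),y-q\rangle\ge R\beta/(4\sqrt m)$ for all $y\in C\cap B(x,\delta)$. Since $\delta+\|x-q\|\le5R$,
$$r_\delta(x)\ge\frac\beta{20\sqrt m}\ge\frac{\omega(t)}{45360}\min\{1,t/\delta\}.\tag{4.4}$$

*The method does not reach the last coordinate.* We may assume that it queries $x_1,\dots,x_{N-1}$ and returns $x_N=\hat x$. Choose $U$ uniformly at random, independently of the method's randomness.

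Consider a modified run in which the $i$th answer is computed after replacing $c_l(x_i)$ by $2\theta_l$ for all $l\ge i$. By (c), this answer depends only on $x_i$ and $U_1,\dots,U_i$. Thus $x_i$ depends only on the method's randomness and $U_1,\dots,U_{i-1}$.

Given these, each $U_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Chebyshev's inequality gives
$$\mathbb P\big(|\langle x_i,U_l\rangle|>s\big)\le\frac{4R^2}{s^2(n-N)}=\frac{64N}{n-N}.$$
There are at most $2N^2$ pairs $(i,l)$. So, with probability at least $1/2$,
$$c_l(x_i)\ge2\theta_l-1\ge\theta_l\quad\text{for all }i\le N\text{ and }l\ge i.$$
On this event, (c) and induction show that the modified and true runs coincide, and (4.4) applies to $x_N$. By Fubini's theorem, some fixed $U$ gives the same probability bound.

*The unconstrained deterministic case.* Construct $U$ during the modified run, choosing $U_i$ orthogonal to $U_1,\dots,U_{i-1}$ and to $x_1,\dots,x_{\min\{i,N\}}$. This is possible because $n\ge3N$. Then $c_l(x_i)=2\theta_l$ for $l\ge i$, so the two runs coincide. Finally, (4.3) shows that every vector in $\operatorname{conv}\mathcal F(B(x_N,\delta))$ has norm at least $\beta/(4\sqrt m)$. □

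**Corollary 4.3.** *Let $0<\delta\le R/80$ and $0<\varepsilon\le10^{-5}M$. Consider mappings bounded by $M$ that have a Minty point within distance $R$ of the starting point. In the worst case over all dimensions and feasible sets,*
$$\Theta\Big(\frac{M^2R^2}{\delta^2\varepsilon^2}\Big)$$
*evaluations are necessary and sufficient to find $x$ with $r_\delta(x)\le\varepsilon$. This holds for deterministic methods and for randomized methods with success probability $2/3$.*

*Proof.* Apply Theorem 3.10 with $\omega\equiv2M$ and Theorem 4.2 with $\omega\equiv M$. In the latter case $\|\mathcal F\|\le(\sqrt2+1)M/7\le M$. □

**Remark 4.4.** For $\delta=0$ and a Hölder modulus, Theorem 4.2 shows that the dimension-free order $N^{-\nu/2}$ of [9] cannot be improved under the assumptions of [10]. Some restriction on the dimension is necessary: for Lipschitz mappings with a Minty point, ellipsoid methods are faster in fixed dimension [1]. The examples are pseudo-monotone in the sense of [10, Condition 3.5], and we do not claim the stronger pairwise property of [10, Definition 2.1]. Whether the logarithmic factors in Theorem 3.8(ii) are necessary is left open.
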